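\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ed}{\mathcal{E}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}}

\title{Semi-supervised Learning in One Pass:\\
The Memory Complexity of the Graph-based Kernel Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
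\maketitle

\begin{abstract}
Graph-based semi-supervised methods learn from the edges between similar
data points. When the points arrive in a stream, an edge can be seen only
if its older endpoint has been kept, and the learner must decide what to
keep before it knows which points will have neighbors. We determine, up to
logarithmic factors, the memory needed to train the Graph-based Kernel
Machine of Le et al., and hence the Laplacian Support Vector Machine, in one
pass over $n$ points in arbitrary order. With the graph penalty normalized by
the total weight of the graph, the memory for accuracy $\varepsilon$ is
$\tilde\Theta(\min\{n,\chi_n/\varepsilon\})$ for every translation-invariant
weight function that vanishes at infinity. Here $\chi_n$ is a parameter of the
weight function that we call its hub number. Every positive semidefinite
weight has $\chi_n=1$. The fully connected Gaussian graph can therefore be
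used with $O(\varepsilon^{-1}\log^3 n)$ stored points, whatever the
dimension and the bandwidth. In contrast, nearest-neighbor and radius graphs
require $\Omega(n)$ bits in dimension $O(\log n)$. The upper bound comes from
a one-pass edge sampler that uses the weights as a black box. It also
estimates the sum of a nonnegative kernel matrix with unit diagonal to
relative error $\varepsilon$ while storing $O(\varepsilon^{-2}\log^3 n)$
points, where a non-adaptive sample needs $\Omega(\varepsilon^{-2}\sqrt n)$.
\end{abstract}

\section{Introduction}

Unlabeled data are useful to a classifier because they show which inputs
should receive similar predictions. Manifold regularization \citep{belkin}
expresses this through a weighted graph on the data, and penalizes a kernel
predictor for varying along heavy edges. The difficulty is scale. There are
$n^2$ potential edges, and unlabeled data often arrive in streams too long
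to be stored.

The \emph{Graph-based Kernel Machine} (GKM) of \citet{le} was proposed with
such streams in mind. It allows a general convex loss and a penalty $|t|^p$
on each edge, and includes the Laplacian Support Vector Machine (LapSVM) as
the case of the Hinge loss with $p=2$. It uses the fully connected Gaussian
graph, whose weights can be computed when needed. Each training step draws
one labeled point and one uniformly random pair of points, and the error
after $T$ steps is $O(1/T)$. Le et al.\ present small memory and online
operation as main benefits of this design.

Uniform pairs can be drawn from a stream by reservoir sampling, but they are
informative only if the graph is dense. A graph that describes local geometry
is sparse. Almost all pairs then have negligible weight, the penalty must be
scaled up to have any effect, and the constant in $O(1/T)$ grows polynomially
with $n$. The obstacle is shared by all buffers that are filled without
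looking at the data. Take $n$ mutually distant points. Replace $\sqrt n$
random points in the first half of the stream by copies of a point $z$, and
$\sqrt n$ points in the second half by points close to $z$. The edges between
the two groups carry a constant fraction of the total weight. Yet such a
buffer of size $o(\sqrt n)$ most likely holds no copy of $z$ at half-time,
and so misses all of these edges.

We ask how much memory graph-based learning needs in a stream, and how the
answer depends on the choice of graph. Our contributions are the following.
\begin{itemize}
\item We give a one-pass edge sampler that stores $O(M\log n)$ points. For
any positive semidefinite weight function, it estimates weighted sums over
edges as accurately as $M/O(\log^2 n)$ independent draws from the weight
distribution (Theorem~\ref{thm:sample}). It needs no knowledge of $n$, the
dimension or the geometry of the data.
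\item We use it to train GKM at the rate $O(\log^2 n/M)$, for every $p\ge1$
and every convex Lipschitz loss. For a general weight function, the bound is
multiplied by the hub number of the graph (Theorem~\ref{thm:gkm}).
\item We prove a lower bound for arbitrary one-pass learners. It shows that
this one algorithm is optimal up to logarithmic factors for each decaying
translation-invariant weight function, each stream length and each small
accuracy (Theorem~\ref{thm:lower} and Corollary~\ref{cor:tight}).
\item We identify the usable graphs. Of the three constructions listed by
Le et al., only the fully connected graph can be used with sublinear memory
in high dimension. A radial weight allows polylogarithmic memory in all
dimensions exactly when it is approximately log-convex in the squared
distance (Section~\ref{sec:suit}).
\end{itemize}

\section{Related Work}

Batch solvers for manifold regularization keep the whole training set
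\citep{belkin,melacci}. The online problem was posed by \citet{goldberg}, who
bound the regret of a method that keeps all points, and propose buffering
and tree approximations to save memory. \citet{valko} merge nearby points,
with guarantees that depend on the quantization error. Spectral
sparsification reduces the number of edges but retains all vertices
\citep{calandriello}. For pairwise losses averaged over all pairs,
\citet{kar} analyze buffers whose updates ignore the data, and leave
data-dependent policies for future work.

The total weight of a kernel graph has been studied in its own right.
\citet{backurs} estimate it from a sample of order $\sqrt n$ points.
\citet{shah} show that $\Theta(\sqrt n/\varepsilon^2)$ is the right size for
a sample chosen in advance. The work closest to our model is recent.
\citet{liu} study similarity graphs whose vertices arrive in a stream. They
prove, by reduction from the indexing problem, that approximating degree
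moments in one pass takes $\Omega(n)$ bits for general similarities.
\citet{zhangb} gives multi-pass vertex samplers. \citet{zhanga} obtains
one-pass sublinear-space algorithms for density statistics of the Gaussian
kernel in fixed dimension, using structure specific to that kernel. Our
sampler returns edges, has no dependence on the dimension, and comes with a
lower bound for each individual weight function.

Several ingredients of the sampler are classical. Counting the later
occurrences of a sampled item is due to \citet{ams}. Ranking items by weight
divided by a uniform variable is priority sampling \citep{duffield}.
Discarding an item once enough younger items outrank it comes from
sliding-window sampling \citep{babcock}. Holding sampled items while counting
their repetitions appears in \citet{estan} and \citet{braverman}.
\citet{jayaram} make this work for the second frequency moment by comparing
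only counters of similar age. That moment is the total weight when similarity
means equality, so that the graph is a union of cliques. What we add is an
inequality that replaces the clique structure (Lemma~\ref{lem:predict}), an
eviction rule with exactly computable sampling probabilities, and the
matching lower bound. We pass from sampling to learning by the stability
argument of \citet{bousquet} and \citet{shalev}.

\section{Graph Setting for Streaming Semi-supervised Learning}

Points $x_1,\dots,x_n\in\mathcal X$, with $n\ge2$, arrive one at a time, and
$l\ge1$ of them carry labels. Repetitions are allowed. The sequence is
arbitrary but does not depend on the learner's random choices. A
\emph{weight function} is a symmetric map
$\mu:\mathcal X\times\mathcal X\to[0,1]$ with $\mu(x,x)=1$. It defines a
graph $\G$ on $\V=\{1,\dots,n\}$ with weights $\mu_{ij}=\mu(x_i,x_j)$. The
main example is the Gaussian weight
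$\exp(-\norm{x-x'}^2/(2\sigma_s^2))$.

For $I,I'\subseteq\V$ put
\[
W(I,I')=\sum_{i\in I}\sum_{j\in I'}\mu_{ij},\qquad
\vol(I)=W(I,\V),\qquad S=\sum_{i\le j}\mu_{ij}.
\]
We use $W$ in the same way for multisets of points. The \emph{degree} of $i$
is $\vol(\{i\})$, and $S$ is the \emph{total weight}. These sums include the
diagonal, so $n\le S\le n^2$ and $S\le\vol(\V)\le2S$. If the average point
has weight at least $1$ to the other points, then $S$ is within a factor $3$
of $\sum_{i<j}\mu_{ij}$.

\begin{definition}
The \emph{hub number} of $\G$ is
\begin{equation}\label{eq:hub}
\chi(\G)=\max_{\emptyset\ne I\subseteq\V}\ \min\left\{
\frac{\vol(I)/|I|}{\vol(\V)/|\V|},\
\frac{\vol(I)^2}{W(I,I)\,\vol(\V)}\right\}.
\end{equation}
We write $\chi_n=\chi_n(\mu)$ for the supremum of $\chi(\G)$ over all
streams of at most $n$ points.
\end{definition}

Taking $I=\V$ gives $\chi(\G)\ge1$, and the first ratio gives
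$\chi(\G)\le n$. The two ratios describe the two ways in which a learner can
find an important set $I$. If the first is small, $I$ has enough members to
be hit by uniform sampling. If the second is small, the members of $I$ are
well connected to one another, so they show their importance as they arrive.
The center of a star has neither property.

\section{One-pass Graph-based Kernel Machine}

We first fix the objective, then describe the sampler, and finally state its
guarantees. All proofs are in Appendix~\ref{app}.

\subsection{Optimization Problem}

Let $K$ be a kernel with feature map $\Phi$, where $\norm{\Phi(x)}\le R$, and
let $\Phi_{ij}=\Phi(x_i)-\Phi(x_j)$. The kernel $K$ need not be related to
$\mu$. Let $\Ed$ be the set of pairs $i<j$ that are not both labeled. For
$p\ge1$, the GKM objective is
\begin{equation}\label{eq:J}
\J(\bw)=\frac{\norm{\bw}^2}{2}
+\frac Cl\sum_{i\text{ labeled}}\ell(\bw;x_i,y_i)
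+c\sum_{(i,j)\in\Ed}\mu_{ij}\,|\bw^\top\Phi_{ij}|^p .
\end{equation}
The loss depends on $\bw$ through $\bw^\top\Phi(x)$, and is nonnegative,
convex and $A$-Lipschitz in $\bw$. All five losses considered by \citet{le}
qualify with $A=R$. Their graph coefficient is $C'=c|\Ed|$. We measure the
strength of the graph penalty by
\[
\Lambda=cS .
\]
The last term of \eqref{eq:J} is then $\Lambda$ times a weighted average, so
it has a nonvanishing effect only if $\Lambda$ does not vanish. For fixed
$\Lambda$, the coefficient $C'=\Lambda|\Ed|/S$ can be of order $n$, and the
error bound of Le et al.\ grows at least as $C'^2/T$.

Let $\bw^*$ minimize $\J$. Strong convexity gives
$\J(0)\ge\J(\bw^*)+\norm{\bw^*}^2/2\ge\norm{\bw^*}^2$. Thus $\bw^*$ lies in
the ball of radius $\rho=\J(0)^{1/2}$, and $\rho$ can be computed in the
stream with two counters.

\subsection{Sampling Algorithm}

The \emph{forward degree} of point $i$ at time $t\ge i$ is
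\[
D_i(t)=\sum_{j=i}^t\mu_{ij}\ge1 .
\]
It is known exactly for as long as $x_i$ is stored. Since $\sum_iD_i(n)=S$,
we would like to keep $x_i$ with probability proportional to $D_i(n)$, which
depends on the future. Instead, we let each point compete only with younger
points, on the basis of the forward degree earned so far.

Fix an integer $M\ge2$. Each arriving point receives $2M$ \emph{tokens}, each
with an independent \emph{mark} uniform on $(0,1]$. The tokens are of two
kinds.
\begin{itemize}
\item $M$ \emph{scouts} take part in the competition. A scout of point $i$
with mark $v$ has \emph{score} $D_i(t)/v$ at time $t$.
\item $M$ \emph{probes} collect edges. Each holds a copy of one point, its
\emph{partner}. Probes are deleted by the same rule as scouts but have no
influence on that rule.
\end{itemize}
The separation makes the sampled edges independent once the scouts are
fixed.

\begin{algorithm}[ht]
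\caption{One-pass edge sampling}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
\FOR{each stored point $i$}
\STATE $D_i\leftarrow D_i+\mu(x_i,x_t)$
\STATE each probe of $i$ independently changes its partner to $x_t$ with
probability $\mu(x_i,x_t)/D_i$
\ENDFOR
\STATE store $x_t$ with $D_t=1$, $\pi_t=1$, $M$ scouts, and $M$ probes with
partner $x_t$
\FOR{each stored point $i$, from youngest to oldest}
\STATE $\theta_i\leftarrow$ the least $\theta\in\{1,2,4,\dots\}$ such that
fewer than $M$ remaining scouts of points $j>i$ have score at least $\theta$
\STATE $\pi_i\leftarrow\min\{\pi_i,\ \max\{D_i/\theta_i,\,1/t\}\}$
\STATE delete the tokens of $i$ with mark above $\pi_i$; if none remains,
delete point $i$
\ENDFOR
\ENDFOR
\end{algorithmic}
\textbf{Output (at any time):} for each remaining probe $a$, with owner $i_a$
and partner $j_a$, the pair $(x_{i_a},x_{j_a})$ with weight
$\omega_a=D_{i_a}/(M\pi_{i_a})$.
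\end{algorithm}

Alongside Algorithm~\ref{alg} we keep $M$ independent uniform samples
$(\tilde x_1,\tilde y_1),\dots,(\tilde x_M,\tilde y_M)$ of the labeled points,
by reservoir sampling. The predictor $\hat\bw$ is the minimizer, over
$\norm{\bw}\le\rho$, of
\begin{equation}\label{eq:Jhat}
\hat\J(\bw)=\frac{\norm{\bw}^2}{2}
+\frac CM\sum_{m=1}^M\ell(\bw;\tilde x_m,\tilde y_m)
+c\sum_{a:\,(i_a,j_a)\in\Ed}\omega_a\,|\bw^\top\Phi_{i_aj_a}|^p .
\end{equation}
The minimizer lies in the span of the retained features, so this is a convex
program with one variable per retained point. Algorithm~\ref{alg} does not
use $K$, $C$, $c$ or $p$. These can be chosen after the pass.

\subsection{Convergence Analysis}

Write $\theta_i(t)$ and $\pi_i(t)$ for the values at the end of step $t$. The
update formulas define them for every $i\le t$, even after point $i$ has been
deleted. The first lemma describes the law of the sample.

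\begin{lemma}\label{lem:law}
The value $\pi_i(t)$ is determined by the marks of the scouts of points
$j>i$. Conditionally on all scout marks, the probes are independent. A probe
of point $i$ remains at time $n$ with partner $j\ge i$ with probability
$\pi_i(n)\,\mu_{ij}/D_i(n)$.
\end{lemma}

The next lemma bounds the memory, and with it the number of weight
evaluations per arrival. It holds for every weight function.

\begin{lemma}\label{lem:mem}
With probability at least $1-\delta$, each of the first $n$ steps ends with
at most $6M(\lceil2\log_2n\rceil+2)+6\ln(2n/\delta)$ tokens.
\end{lemma}

The danger is that a point is deleted early and acquires a large degree
later. Call a point \emph{heavy} if its degree exceeds
$\chi(\G)\vol(\V)/n$. The key lemma says that, wherever the stream is cut,
the forward degrees already earned by the heavy points control their final
ones.

\begin{lemma}\label{lem:predict}
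For every $t\le n$,
\[
\sum_{i\le t,\ i\text{ heavy}}\frac{D_i(n)^2}{D_i(t)}
\le\chi(\G)\,S\,(4+\ln S).
\]
\end{lemma}

Applying Lemma~\ref{lem:predict} to blocks of the stream at every scale
bounds the second moment of the sampling weights. Put
$\Gamma_n=2+8(4+2\ln n)(1+2\log_2n)=O(\log^2n)$.

\begin{lemma}\label{lem:second}
We have $\E\sum_{i=1}^nD_i(n)^2/\pi_i(n)\le\chi(\G)\,\Gamma_n\,S^2$.
\end{lemma}

We can now state the guarantee for the sampler.

\begin{theorem}\label{thm:sample}
Let $g$ be a fixed function from pairs of indices to a Hilbert space, with
$\norm{g}\le1$. Then $\sum_a\omega_ag(i_a,j_a)$ is an unbiased estimate of
$\sum_{i\le j}\mu_{ij}g(i,j)$, and
\[
\E\,\Big\lVert\sum_a\omega_ag(i_a,j_a)-\sum_{i\le j}\mu_{ij}g(i,j)
\Big\rVert^2\le\frac{\chi(\G)\,\Gamma_n}{M}\,S^2 .
\]
\end{theorem}

With $g=1$, the theorem estimates $S$, and hence the matrix sum
$\vol(\V)=2S-n$, to relative error $\varepsilon$ with probability $2/3$ from
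$O(\chi_n\varepsilon^{-2}\log^3n)$ stored points. The next theorem shows that
the sample can also be optimized over, without smoothness of the loss or of
the penalty. Let
\[
\Delta=\max_i\Big(\frac1{D_i(n)}\sum_{j\ge i}\mu_{ij}\norm{\Phi_{ij}}^{2p}
\Big)^{1/(2p)}\le2R .
\]

\begin{theorem}\label{thm:gkm}
For every stream, every weight function and every $p\ge1$,
\[
\E[\J(\hat\bw)]-\J(\bw^*)\le\frac{2G^2}{M}
\qquad\text{and}\qquad
\E\norm{\hat\bw-\bw^*}^2\le\frac{4G^2}{M},
\]
where $G^2=C^2A^2+\chi(\G)\,\Gamma_n\,(\Lambda p\rho^{p-1}\Delta^p)^2$.
\end{theorem}

The algorithm does not know $n$, so Theorem~\ref{thm:gkm} applies at every
time to the objective of the points seen so far.

It also covers the usual rescaling of the penalty for small bandwidths. For
Gaussian weights and a $1$-Lipschitz feature map,
$\norm{\Phi_{ij}}^2\le2\sigma_s^2\ln(1/\mu_{ij})$. Treating the pairs with
$\mu_{ij}\ge n^{-2}$ and those with $\mu_{ij}<n^{-2}$ separately gives
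$\Delta=O_p(\sigma_s\sqrt{\log n})$. So taking $\Lambda$ of order
$\sigma_s^{-p}$ costs only logarithmic factors.

\section{Optimality of the Memory Usage}

We now consider arbitrary randomized one-pass learners, which may store any
function of the data. Fix $\mu$ and $p$, and take the Hinge loss with
$C=R=1$. An \emph{$(n,\varepsilon)$-learner} is given $K$ and $c$. On every
stream of at most $n$ points with $\Lambda\le1$, it must output $\bw$ with
$\J(\bw)\le\J(\bw^*)+\varepsilon$, with probability at least $2/3$.

To keep the choice of $K$ separate from that of $\mu$, we let each point
carry a tag of $O(\log n)$ bits, which $K$ may read and $\mu$ ignores. Tags do
not change $\chi_n$. If $\mu$ is continuous, they can be replaced by
arbitrarily small displacements of the points.

\begin{theorem}\label{thm:lower}
Let $\mu(x,x')=\psi(x-x')$ be a weight function on a nontrivial normed space,
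with $\psi(z)\to0$ as $\norm z\to\infty$. For each $p\ge1$ there is
$c_p>0$, depending only on $p$, such that for $n\ge16$ and
$0<\varepsilon\le c_p$, every $(n,\varepsilon)$-learner uses at least
\[
c_p\min\left\{n,\ \frac1\varepsilon
\max\Big\{1,\frac{\chi_n}{\log n}\Big\}\right\}
\]
bits of memory.
\end{theorem}

For the converse, take $M$ of order $\chi_n\Gamma_n/\varepsilon$ in
Theorem~\ref{thm:gkm}, so that Markov's inequality bounds the failure
probability by $1/6$. Abort if the bound of Lemma~\ref{lem:mem} with
$\delta=1/6$ is exceeded. If this needs more than $n$ points, store the
stream instead. This gives our main result.

\begin{corollary}\label{cor:tight}
Under the assumptions of Theorem~\ref{thm:lower}, the memory needed by an
$(n,\varepsilon)$-learner is
\[
\tilde\Theta\big(\min\{n,\ \chi_n/\varepsilon\}\big),
\]
where $\tilde\Theta$ hides powers of $\log n$. Precisely,
$O_p(\min\{n,\chi_n\varepsilon^{-1}\log^3n\})$ points and numbers suffice,
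and $\Omega_p(\min\{n,\chi_n\varepsilon^{-1}/\log n\})$ bits are necessary.
\end{corollary}

The two units of memory are comparable. The hard streams draw their points
from a fixed list of size $O(n^2)$, so a point takes $O(\log n)$ bits. Numbers
of $O(\log n)$ bits suffice as well. Rounding weights down and marks up to
multiples of $n^{-2}$ changes $\chi(\G)$ and the survival probabilities by
constant factors, and changes $\J$ on the unit ball by $O_p(1/n)$.

\section{Suitability of Weight Functions}\label{sec:suit}

By Corollary~\ref{cor:tight}, choosing a graph for a stream amounts to
bounding its hub number. For radial weights this reduces to a question in one
variable. Let $\mu(x,x')=\varphi(\norm{x-x'}^2)$, where
$\varphi:[0,\infty)\to[0,1]$ is nonincreasing and $\varphi(0)=1$. Put
$\varphi_n=\max\{\varphi,1/n\}$, let $\check\varphi_n$ be the largest
log-convex function below $\varphi_n$, and define
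\[
\beta_n=\sup_{r,s\ge0}
\frac{\varphi_n\big(\frac{r+s}2\big)^2}{\varphi_n(r)\varphi_n(s)},
\qquad
\gamma_n=\sup_{r\ge0}\frac{\varphi_n(r)}{\check\varphi_n(r)} .
\]
Both quantities measure how far $\varphi_n$ is from being log-convex.

\begin{proposition}\label{prop:radial}
(i) On Euclidean space of unrestricted dimension, $\gamma_n\le\beta_n$ and
\[
\beta_n/45\le\chi_n\le4e^2(2+\ln n)^2\,\gamma_n^2 .
\]
(ii) On $\R^d$, we have $\chi_n\le(2\lceil\sqrt d\,\rceil+1)^{2d}$ for all $n$.
\end{proposition}

Hence, for fixed small $\varepsilon$, a decaying radial weight allows
polylogarithmic memory in unrestricted dimension if and only if $\beta_n$ is
polylogarithmic. We apply these results to the common choices.

\begin{itemize}
\item \emph{Positive semidefinite weights.} The Cauchy--Schwarz inequality
gives $W(I,\V)^2\le W(I,I)W(\V,\V)$, so $\chi_n=1$. This covers the Gaussian,
Laplace and Cauchy weights, and normalized nonnegative kernels on strings or
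graphs. In all these cases $O(\varepsilon^{-1}\log^3n)$ points suffice.
\item \emph{The weights $\exp(-\norm{x-x'}^\alpha)$.} For $0<\alpha\le2$ they
are positive semidefinite \citep{schoenberg}. For $\alpha>2$, choosing $r=0$
and $\varphi(s)=1/n$ gives $\beta_n\ge n^{1-2^{1-\alpha/2}}$, so polynomial
memory is necessary in unrestricted dimension. The Gaussian weight lies
exactly on the boundary. For $\alpha=4$ we have
$\ln\check\varphi_n(r)=\max\{-r\sqrt{\ln n},-\ln n\}$ and $\gamma_n=n^{1/4}$.
The two bounds then meet, and the memory is
$\tilde\Theta(\min\{n,\sqrt n/\varepsilon\})$.
\item \emph{Radius graphs}, where $\mu(x,x')=1$ if $\norm{x-x'}\le1$ and $0$
otherwise. In dimension $O(\log n)$ there are $n-1$ unit vectors with pairwise
distances above $1$, by Hoeffding's inequality for random sign vectors.
Together with the origin they form a star. Its center shows that
$\chi_n\ge n/3$, so the memory is nearly linear.
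\end{itemize}

The $k$-nearest-neighbor graph is not given by a weight function, but the same
star defeats it. A direct argument also removes the logarithm for radius
graphs.

\begin{proposition}\label{prop:knn}
Fix $k\ge1$ and $p\ge1$. For the $k$-nearest-neighbor graph and for the radius
graph, with unit weights in dimension $O(\log n)$, every
$(n,\varepsilon)$-learner with a small enough constant $\varepsilon$ uses
$\Omega(n)$ bits.
\end{proposition}

\section{Conclusion}

The memory needed to train a graph-based kernel machine in one pass is
governed by the hub number of the weight function. Le et al.\ preferred the
fully connected Gaussian graph partly because it needs no neighbor search.
Our results give a stronger reason for that choice: in high dimension it
needs exponentially less memory than nearest-neighbor and radius graphs,
although those can have far fewer edges. Our guarantees are additive and
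scale with the total weight of the graph, and we have not evaluated the
sampler experimentally. The exact power of $\log n$ remains open, as does the
exact order of $\chi_n$ for a general radial weight.

\appendix
\section{Appendix of Proofs}\label{app}

Throughout the upper-bound proofs, $\chi=\chi(\G)$.

\pf{Lemma~\ref{lem:law}}
The forward degrees are not random. Since $\pi_i(t)$ is nonincreasing in $t$,
a token of $i$ remains after step $t$ exactly when its mark is at most
$\pi_i(t)$. The values $\theta_i(\cdot)$, and hence $\pi_i(\cdot)$, depend
only on the remaining scouts of younger points. Downward induction on $i$
gives the first claim.

Imagine that partners continue to be updated after a probe is deleted. The
final partners are then independent of each other and of all marks. A probe
of $i$ ends with partner $j$ with probability
\[
\frac{\mu_{ij}}{D_i(j)}\prod_{t=j+1}^n\frac{D_i(t-1)}{D_i(t)}
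=\frac{\mu_{ij}}{D_i(n)} .
\]
The probe marks are independent of the scout marks, which gives the remaining
claims. \qed

\pf{Lemma~\ref{lem:mem}}
Let $L=\lceil2\log_2n\rceil$ and $y=\ln(2n/\delta)$. Fix $t$, and let $N_s$
and $N_p$ be the numbers of scouts and probes after step $t$.

Call a scout of $i\le t$ \emph{exceptional} if its mark is at most
$\max\{D_i(t)/n^2,1/t\}$. The number $Y$ of exceptional scouts is a sum of
independent indicators with mean at most $M(S/n^2+1)\le2M$. So
$\E e^Y\le e^{2M(e-1)}\le e^{4M}$, and $Y\le4M+y$ except with probability
$e^{-y}$.

Any other remaining scout of $i$ has its score in $[\theta_i(t),n^2)$.
Consider those with score in $[2^k,2^{k+1})$, where $0\le k<L$, and let $i$
be the oldest point that owns one. Since $\theta_i(t)$ is a power of two,
$\theta_i(t)\le2^k$. So fewer than $M$ of these scouts belong to younger
points, and at most $M$ belong to $i$. Hence $N_s\le2ML+Y$.

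Now reveal the marks in the order $i=t,t-1,\dots,1$. Given the marks of
younger points, the $2M$ tokens of $i$ remain independently with the same
probability $\pi=\pi_i(t)$. They contribute the factor
$(1+\pi/2)^M(1-\pi/2)^M\le1$ to the expectation of $(3/2)^{N_p}2^{-N_s}$.
This expectation is therefore at most $1$. By Markov's inequality,
$N_p\le2N_s+3y$ except with probability $e^{-y}$. Altogether
$N_s+N_p\le6M(L+2)+6y$ except with probability $\delta/n$. A union bound over
$t$ completes the proof. \qed

\pf{Lemma~\ref{lem:predict}}
Write $d_i=D_i(t)$ and $f_i=D_i(n)/d_i$. Let $I$ be a nonempty set of heavy
points in $\{1,\dots,t\}$. Its first ratio in \eqref{eq:hub} exceeds $\chi$,
so its second ratio is at most $\chi$. Charging each pair in $I$ to its older
point gives $W(I,I)\le2\sum_{i\in I}d_i$. Therefore
\begin{equation}\label{eq:weak}
\sum_{i\in I}f_id_i\le\vol(I)\le\sqrt{\chi W(I,I)\vol(\V)}
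\le H\Big(\sum_{i\in I}d_i\Big)^{1/2},\qquad H=2\sqrt{\chi S}.
\end{equation}
Renumber the heavy points up to time $t$ so that $f_1\ge\dots\ge f_m$. Put
$f_{m+1}=0$, $s_0=0$ and $s_k=d_1+\dots+d_k$. Summation by parts,
\eqref{eq:weak} and the Cauchy--Schwarz inequality give
\begin{align*}
\sum_kf_k^2d_k&=\sum_k(f_k-f_{k+1})\sum_{i\le k}f_id_i
\le H\sum_k(f_k-f_{k+1})\sqrt{s_k}
=H\sum_kf_k(\sqrt{s_k}-\sqrt{s_{k-1}})\\
&\le H\Big(\sum_kf_k^2d_k\Big)^{1/2}
\Big(\sum_k\frac{(\sqrt{s_k}-\sqrt{s_{k-1}})^2}{d_k}\Big)^{1/2}.
\end{align*}
In the last sum, the first term equals $1$. For $k\ge2$,
\[
(\sqrt{s_k}-\sqrt{s_{k-1}})^2
=\Big(\int_{s_{k-1}}^{s_k}\frac{ds}{2\sqrt s}\Big)^2
\le\frac{d_k}4\ln\frac{s_k}{s_{k-1}} .
\]
As $s_1\ge1$ and $s_m\le S$, we obtain
$\sum_kf_k^2d_k\le H^2(1+\frac14\ln S)=\chi S(4+\ln S)$. \qed

\pf{Lemma~\ref{lem:second}}
The update rule and $\theta_i(i)=D_i(i)=1$ give
\begin{equation}\label{eq:twobounds}
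\frac1{\pi_i(n)}\le n,\qquad
\frac1{\pi_i(n)}\le\max_{i\le t\le n}\frac{\theta_i(t)}{D_i(t)} .
\end{equation}
A point that is not heavy has $D_i(n)\le2\chi S/n$. By the first bound, such
points contribute at most $2\chi S\sum_iD_i(n)=2\chi S^2$. For heavy points
we use the second bound, in three steps.

\emph{Step 1: thresholds.} Let $Z(i,t)=\sum_{j=i}^tD_j(t)$, the total weight
inside the window $[i,t]$. Define $\bar\theta_i(t)$ in the same way as
$\theta_i(t)$, but counting all scouts of points in $(i,t]$, deleted or not.
Then $\theta_i(t)\le\bar\theta_i(t)$, and $\bar\theta_i(t)$ is nondecreasing
in $t$.

Let $N$ be the number of these scouts with score at least $2^k$. It is a sum
of independent indicators with mean at most $MZ(i,t)/2^k$. Hence
\[
\PP[\bar\theta_i(t)>2^k]=\PP[N\ge M]
\le\frac{\E[N(N-1)]}{M(M-1)}\le\frac{2Z(i,t)^2}{4^k}.
\]
If $Z(i,t)\le2^{r+1}$ for an integer $r\ge0$, it follows that
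\begin{equation}\label{eq:theta}
\E\bar\theta_i(t)=1+\sum_{k\ge0}2^k\,\PP[\bar\theta_i(t)>2^k]
\le2^{r+2}+\sum_{k\ge r+2}\frac{2\cdot4^{r+1}}{2^k}=8\cdot2^r .
\end{equation}

\emph{Step 2: scales.} Let $\tau_i(r)$ be the first $t\in[i,n]$ with
$Z(i,t)\ge2^r$, if there is one. Group the times $t$ by the value of $r$ for
which $2^r\le Z(i,t)<2^{r+1}$. Within a group, $D_i(t)\ge D_i(\tau_i(r))$,
and $\theta_i(t)$ is at most the value of $\bar\theta_i$ at the last time of
the group. The groups are not random, so \eqref{eq:twobounds} and
\eqref{eq:theta} yield
\begin{equation}\label{eq:scales}
\E\frac1{\pi_i(n)}\le
\sum_{r:\ \tau_i(r)\text{ exists}}\frac{8\cdot2^r}{D_i(\tau_i(r))}.
\end{equation}

\emph{Step 3: blocks.} Fix $r$. Cut the stream from the left into consecutive
blocks, where a block starting at $a$ ends at $b=\tau_a(r)$. Stop when this
time does not exist. Each block has inner weight at least $2^r$, so there are
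at most $S/2^r$ blocks.

Since $Z(i,t)$ is nonincreasing in $i$, the time $\tau_i(r)$ does not exist
for $i$ after the last block, and $\tau_i(r)\ge b$ for $i$ in a block
$[a,b]$ whenever it exists. Applying Lemma~\ref{lem:predict} at the end of
each block gives
\[
\sum_{\substack{i\text{ heavy}\\ \tau_i(r)\text{ exists}}}
\frac{8\cdot2^rD_i(n)^2}{D_i(\tau_i(r))}
\le8\cdot2^r\cdot\frac S{2^r}\cdot\chi S(4+\ln S)
=8\chi S^2(4+\ln S).
\]
At most $1+\log_2S$ values of $r$ occur in \eqref{eq:scales}, and $S\le n^2$.
Summing over $r$ and adding the points that are not heavy proves the lemma.
\qed

\pf{Theorem~\ref{thm:sample}}
Condition on the scout marks. By Lemma~\ref{lem:law}, the probes contribute
independent terms, with a deleted probe contributing $0$. The term of a probe
of $i$ has mean $M^{-1}\sum_{j\ge i}\mu_{ij}g(i,j)$ and second moment at most
$D_i(n)^2/(M^2\pi_i(n))$. So the estimate is conditionally unbiased, with
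conditional variance at most $M^{-1}\sum_iD_i(n)^2/\pi_i(n)$. Now apply
Lemma~\ref{lem:second}. \qed

\pf{Theorem~\ref{thm:gkm}}
Condition on the scout marks, and write
$\hat\J(\bw)=\norm{\bw}^2/2+\sum_ah_a(\bw)$. Here $a$ runs over the $M$
labeled samples and all $nM$ probes, and $h_a=0$ for a probe that does not
appear in \eqref{eq:Jhat}. By Lemma~\ref{lem:law}, the $h_a$ are independent
convex functions and $\E\hat\J(\bw)=\J(\bw)$ for each fixed $\bw$.

On the ball of radius $\rho$, the function $h_a$ is $L_a$-Lipschitz. For a
labeled sample $L_a=CA/M$. For a probe that appears,
$L_a=c\,\omega_a\,p\rho^{p-1}\norm{\Phi_{i_aj_a}}^p$, and otherwise $L_a=0$.
Thus
\begin{equation}\label{eq:lip}
\sum_a\E L_a^2\le\frac{C^2A^2}M
+\frac{(cp\rho^{p-1}\Delta^p)^2}M\sum_i\frac{D_i(n)^2}{\pi_i(n)} .
\end{equation}

Let $\hat\bw^a$ be the minimizer obtained when $h_a$ is replaced by an
independent copy $h_a'$, with constant $L_a'$. Both objectives are
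$1$-strongly convex. Adding their two optimality inequalities gives
\[
\norm{\hat\bw^a-\hat\bw}^2
\le(h_a-h_a')(\hat\bw^a)-(h_a-h_a')(\hat\bw)
\le(L_a+L_a')\norm{\hat\bw^a-\hat\bw}.
\]
The vector $\hat\bw^a$ has the law of $\hat\bw$ and is independent of $h_a$.
Therefore
\[
\E[\J(\hat\bw)-\hat\J(\hat\bw)]
=\sum_a\E[h_a(\hat\bw^a)-h_a(\hat\bw)]
\le\sum_a\E[L_a(L_a+L_a')]\le2\sum_a\E L_a^2 .
\]
Also $\E\hat\J(\hat\bw)\le\E\hat\J(\bw^*)=\J(\bw^*)$, because $\bw^*$ is in
the ball. Averaging \eqref{eq:lip} over the scout marks with
Lemma~\ref{lem:second} proves the first bound. The second follows from the
strong convexity of $\J$. \qed

\medskip
The lower bounds use the standard bound for the indexing problem
\citep{kremer}, in the following form. Let $\sigma$ be uniform on
$\{\pm1\}^N$. Suppose that a uniformly random coordinate of $\sigma$ can be
guessed with probability $3/5$ from a message that depends only on $\sigma$
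and shared randomness. Then the message needs at least
$(1-H_2(2/5))N\ge N/40$ bits, where $H_2$ is the binary entropy. This follows
by summing Fano's inequality over the coordinates.

\pf{Theorem~\ref{thm:lower}}

\emph{Step 1: a regular hub.} Let $L=3+\log_2n$. We find nonempty multisets
$Q$ and $B$, with $|B|\le\lceil n/2\rceil$, and numbers $U\ge n/2$, $b$ and
$\eta\ge\max\{1,\chi_n/(128L)\}$, such that
\begin{equation}\label{eq:normal}
\begin{gathered}
W(B,B)\le U,\qquad bU\le W(\{v\},B)\le2bU\quad\text{for all }v\in Q,\\
\frac{W(Q,Q)}{|Q|^2}\le\frac{b^2U}\eta,\qquad\frac{4\eta}n\le b\le1 .
\end{gathered}
\end{equation}

Choose a graph on at most $n$ points and a set $I$ for which both ratios in
\eqref{eq:hub} are at least $h=\max\{1,\chi_n/2\}$. Repeating all points
equally often preserves the ratios, so we may assume $n/2\le|\V|\le n$. Put
$U=\vol(\V)\ge n/2$ and $\alpha=\vol(I)/U$. Then $|I|\le\alpha n/h$ and
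$W(I,I)\le\alpha^2U/h$.

Let $B$ consist of the $\lceil|\V|/2\rceil$ points with the largest weight to
$I$, and put $b_v=W(\{v\},B)/U\le1$. Then $\sum_{v\in I}b_v\ge\alpha/2$.
Discard the $v\in I$ with $b_v<h/(4n)$, which loses at most $\alpha/4$. Split
the rest into at most $L$ classes, in each of which $b_v$ varies by at most a
factor $2$. The squares of the class sums of $b_v$ total at least
$\alpha^2/(16L)$, and the inner weights of the classes total at most
$W(I,I)$. So some class $Q$ satisfies
\[
\frac{(\sum_{v\in Q}b_v)^2}{W(Q,Q)}\ge\frac h{16LU}.
\]
Then \eqref{eq:normal} holds with $b=\min_{v\in Q}b_v$ and $\eta=h/(64L)$.

If this $\eta$ is less than $1$, use instead a single point for $Q$ and
$\lfloor n/4\rfloor$ copies of it for $B$, with $U=|B|^2$, $b=1/|B|$ and
$\eta=1$.

\emph{Step 2: parameters.} Put $C_p=40\cdot120^2\cdot16^{p-1}$, assume
$\varepsilon\le1/C_p$, and let
\[
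F=\Big\lfloor\min\Big\{\frac1{C_p\varepsilon},\frac n{4\eta}\Big\}
\Big\rfloor\ge1,\qquad
(m,g)=\begin{cases}
(\lceil1/(Fb^2)\rceil,\ 1)&\text{if }b\ge1/F,\\
(F,\ \lceil1/(Fb)\rceil)&\text{if }b<1/F.
\end{cases}
\]
In both cases $m\le F$. Set $q=mg$ and $k=\lfloor\eta F/m\rfloor\ge1$. Then
\begin{equation}\label{eq:par}
km\ge\frac{\eta F}2,\quad m(gb)^2\ge\frac1F,\quad qb\le2,\quad
kq\le\frac n2,\quad kq(q-1)b^2\le4\eta .
\end{equation}
The first two bounds are immediate. If $b\ge1/F$, the others follow from
$qb\le1/(Fb)+b$, from $kq\le\eta F\le n/4$, and from $(q-1)b^2\le1/F$. If
$b<1/F$, they follow from $q\le2/b$, $k\le\eta$ and $b\ge4\eta/n$.

Draw a multiset $P$ of $q$ independent uniform points of $Q$. By
\eqref{eq:normal}, some outcome has $W(P,P)\le q+q(q-1)b^2U/\eta$. Fix this
outcome. By \eqref{eq:par}, $kW(P,P)\le5U$ and $W(P,B)\le4U$. Split $P$ into
$m$ pieces $P_1,\dots,P_m$ of $g$ points each.

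\emph{Step 3: the stream.} Let $e_0$ and $e_{sj}$, for $s\le k$ and $j\le m$,
be orthonormal vectors. The tag of a point names its feature vector, which is
$e_0$ or one of the $\pm e_{sj}$. Take $c=1/(120U)$, and fix distant
translations $z_1,\dots,z_k$.

Given $\sigma\in\{\pm1\}^{k\times m}$, the first part of the stream consists
of the multisets $P_j+z_s$, with feature $\sigma_{sj}e_{sj}$. Given
$s^*\le k$, the second part is $B+z_{s^*}$, with feature $e_0$. One point of
the second part has label $+1$, and no other point is labeled. The length is
at most $n$.

Call a pair \emph{remote} if its points belong to different translations. We
take the $z_s$ so far apart that the remote pairs have total weight at most
$\min\{U,2^{-p}\varepsilon/c\}$ for every $s^*$. Then
$S\le kW(P,P)+W(B,B)+W(P,B)+U\le11U$, so $\Lambda\le1$.

Let $\J_0$ be $\J$ without the remote pairs, and let $\bw^\sigma$ be its
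minimizer. We have $\norm{\bw^\sigma}\le1$, so
$\J(\bw^\sigma)\le\J_0(\bw^\sigma)+\varepsilon$. Since $\J_0\le\J$, a
successful output $\bw$ is $2\varepsilon$-optimal for $\J_0$. By strong
convexity,
\begin{equation}\label{eq:close}
\norm{\bw-\bw^\sigma}^2\le4\varepsilon .
\end{equation}

\emph{Step 4: the minimizer reveals the signs.} In the coordinates
$u_0=\bw^\top e_0$ and $u_{sj}=\sigma_{sj}\bw^\top e_{sj}$,
\[
\J_0=\frac{\norm u^2}2+(1-u_0)_+
+\sum_j\lambda_j|u_0-u_{s^*j}|^p
+c\sum_s\sum_{j<j'}W(P_j,P_{j'})\,|u_{sj}-u_{sj'}|^p ,
\]
where $\lambda_j=cW(P_j,B)\ge gb/120$ and $\sum_j\lambda_j\le1/8$.

Let $u$ now denote the minimizer. The value at $\bw=e_0$ is at most $5/8$,
while $\J_0\ge\frac12+\frac12(1-u_0)^2$ whenever $u_0\le1$. So $u_0\ge1/2$.

Let $\underline u=\min_ju_{s^*j}$. Suppose $\underline u<1/4$, and raise
together all coordinates $u_{s^*j}$ that equal $\underline u$. For a small
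increase, the last sum does not grow. Optimality therefore requires
\[
\sum_{j:\,u_{s^*j}=\underline u}
\big(\underline u-\lambda_j\,p\,(u_0-\underline u)^{p-1}\big)\ge0 .
\]
Hence $\underline u\ge4^{1-p}gb/120$. This also holds if
$\underline u\ge1/4$, since $gb\le2$. By \eqref{eq:par} and the choice of
$F$, we get $m\underline u^2\ge40\varepsilon$.

By \eqref{eq:close}, the sign of $\bw^\top e_{s^*j}$ differs from
$\sigma_{s^*j}$ for at most $4\varepsilon/\underline u^2\le m/10$ values of
$j$. The stream does not depend on $j$. So the memory state after the first
part lets us guess $\sigma_{s^*j}$, for uniform $(s^*,j)$, with probability
at least $\frac23\cdot\frac9{10}=\frac35$. The number of bits in this state
is therefore at least
\[
\frac{km}{40}\ge\frac{\eta F}{80}
\ge\frac1{160}\min\Big\{\frac\eta{C_p\varepsilon},\frac n4\Big\}.
\]
The lower bound on $\eta$ completes the proof. \qed

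\pf{Proposition~\ref{prop:radial}}

\emph{The bound $\gamma_n\le\beta_n$.} This is the stability of midpoint
convexity \citep{ng}, and we recall the argument. On an interval $[r,s]$,
subtract from $\ln\varphi_n$ its chord, and let $H<\infty$ be the supremum of
the difference. Every point of the interval is the midpoint of an endpoint
and another point of the interval. So $H\le H/2+\frac12\ln\beta_n$, that is,
$H\le\ln\beta_n$. The convex envelope at a point is the infimum of the chords
over that point, which gives the claim.

\emph{The lower bound in (i).} Take $r\le s$, and let $\beta$ be the
corresponding ratio in the definition of $\beta_n$. Since $\chi_n\ge1$, we may
assume $\beta\ge45$. Then $f=\varphi(\frac{r+s}2)$ exceeds $1/n$. Also
$f/\varphi_n(s)\ge\beta$, because $f\le\varphi_n(r)$. Put
\[
m=\lfloor n/2\rfloor\ge n/3,\qquad
a=\lceil n\varphi_n(s)/f\rceil\le2n\varphi_n(s)/f\le2n/\beta .
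\]
Take $a+m\le n$ pairwise orthogonal vectors: a set $I$ of $a$ vectors of
squared length $r/2$, and a set $B$ of $m$ vectors of squared length $s/2$.
Let $X=W(I,B)=amf\ge mn\varphi_n(s)$. Using $1\le n\varphi_n(s)\le nf/\beta$,
we find
\[
W(B,B)\le m+m^2\varphi(s)\le2X,\qquad
W(I,I)\le a(1+a\varphi(r))\le\frac{3anf}\beta\le\frac{9X}\beta .
\]
So $\vol(I)\ge X$ and $\vol(\V)\le5X$. The two ratios in \eqref{eq:hub} are
at least $m/(5a)\ge\beta/30$ and $\beta/45$, respectively.

\emph{The upper bound in (i).} Fix a graph on at most $n$ points. The
function $\xi=\ln\check\varphi_n$ is convex with values in $[-\ln n,0]$, so it
is nonincreasing. Group the positive squared distances $r$ of the graph by
the integer part of $-\xi(r)$. There are at most $1+\ln n$ groups.

For each group, take a supporting line of $\xi$ at the largest member of the
group, and let $\nu$ be the exponential of this line. As a function of two
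points, $\nu$ is a positive multiple of a Gaussian or constant kernel, so it
is positive semidefinite. It satisfies $\nu\le\varphi_n$ everywhere, and
$\varphi\le e\gamma_n\nu$ on its group. For distance zero we add the kernel
$\nu=\mathbb I\{x=x'\}$, which has the same properties.

Let $W_\nu$ denote $W$ computed with $\nu$. For every $I\subseteq\V$,
\[
W_\nu(I,I)\le W(I,I)+|I|^2/n\le2W(I,I).
\]
The Cauchy--Schwarz inequality for each $\nu$ now gives
\[
\vol(I)\le e\gamma_n\sum_\nu W_\nu(I,\V)
\le2e\gamma_n(2+\ln n)\sqrt{W(I,I)\vol(\V)} .
\]
This bounds the second ratio in \eqref{eq:hub}.

\emph{Part (ii).} First let $\mu$ be the indicator of an open or closed ball
of radius $\varrho\in(0,\infty)$. Tile $\R^d$ by half-open cubes of side
$\varrho/\sqrt d$. Points in one cube are adjacent, and each cube has
neighbors in at most $N_d=(2\lceil\sqrt d\,\rceil+1)^d$ cubes. Applying the
Cauchy--Schwarz inequality to the numbers of points in the cubes gives
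$W(I,\V)\le N_d\sqrt{W(I,I)W(\V,\V)}$. The same holds for
$\varrho\in\{0,\infty\}$, where the weight is positive semidefinite. A general
$\mu$ equals $\int_0^1\mathbb I\{\mu>v\}\,dv$, an average of such indicators.
The inequality is preserved under averaging, again by Cauchy--Schwarz. \qed

\pf{Proposition~\ref{prop:knn}}
Let $n\ge2k+2$ and $N=\lfloor n/(2k+2)\rfloor$, and fix a unit vector $z$.
Given $\sigma\in\{\pm1\}^N$, the stream begins with $k+1$ copies of
$10s\sigma_sz$ for each $s\le N$, all with scalar feature $0$. Given $s^*$,
it continues with $\lfloor n/2\rfloor$ points on the unit sphere around
$10s^*z$, with pairwise distances above $1$. These have feature $1$, and one
of them has label $+1$. Take $c=1/((k+2)n)$. In both graphs $S\le(k+2)n$, so
$\Lambda\le1$.

If $\sigma_{s^*}=-1$, no edge joins points with different features. If
$\sigma_{s^*}=+1$, each point on the sphere is joined to $k$ or $k+1$ copies
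of its center. Thus
\[
\J(w)=w^2/2+(1-w)_++\lambda|w|^p,
\]
with $\lambda=0$ in the first case and $1/9\le\lambda\le1/2$ in the second.

In the first case the minimizer is $1$. In the second it solves
$1-w=\lambda pw^{p-1}$, so $1-w\ge2^{1-p}/9$. A successful output is within
$\sqrt{2\varepsilon}$ of the minimizer, and so determines $\sigma_{s^*}$ when
$\varepsilon$ is a small enough constant. The indexing bound gives
$N/40$ bits. \qed

\end{document}
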